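# Characterizing When Smoothness Is Necessary for Online and Private Learning via Partition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchard, Shetty and Rakhlin showed that a family of distributions makes *every* VC class online learnable only if it is generalized smooth. A learner has just one class, and for one class smoothness may or may not be needed. We determine exactly when it is. The dividing line is the *partition number*, which asks whether boundedly many members of the class can cut any distribution into cells that no member crosses too often.

If the partition number is finite, then under every distribution family a sublinear mistake bound, or approximate private learnability on its mixtures, forces smoothness. A fixed finite histogram then learns the class, both against adaptive adversaries and with pure privacy. If the partition number is infinite, there are families arbitrarily far from smooth on which the class has regret $O(d\sqrt{T\log T})$ and pure private sample complexity $\tilde O(d^2/\epsilon^2)$, where $d$ is the VC dimension. Halfspaces, decision trees and ReLU networks lie on the first side. Unit balls lie on the second.

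## 1 Introduction

Online learning and private learning of binary classifiers face the same obstruction. Both require finite Littlestone dimension [Lit88, ALMM19, BLM20], which already excludes thresholds. The usual remedy is to require that the data come from a family $\mathcal U$ of distributions [RST11]. The most successful requirement is smoothness with respect to a base measure, under which all VC classes become learnable [HRS20, HRS24].

Blanchard, Shetty and Rakhlin [BSR26] proved a converse: if all VC classes are learnable under $\mathcal U$, then $\mathcal U$ is *generalized smooth*. Their hard class is built after $\mathcal U$ is given, so the converse does not apply to a class chosen in advance. For a fixed class, both behaviors occur. Thresholds on the line need smoothness, while singletons need no assumption at all. This leaves the following question.

> *For which classes is smoothness necessary for online or private learning, and for which classes can one do without it?*

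### 1.1 Our Contribution

We answer this question for every VC class. Call $\mathcal U$ *$\mathcal F$-smooth* if there are a distribution $\mu_0$ and a tolerance function $\rho$, vanishing at $0^+$, such that
$$\mu(f\ne f')\le\rho\big(\mu_0(f\ne f')\big)\qquad\text{for all }\mu\in\mathcal U,\ f,f'\in\mathcal F .$$
Say that smoothness is *necessary* for $\mathcal F$ if every sublinear regret bound implies $\mathcal F$-smoothness, with a tolerance depending only on $\mathcal F$ and that bound.

The *partition number* $\Pi(\mathcal F)$ is the least $k$ with the following property: every weighted finite set can be cut by $k$ members of $\mathcal F$ so that each member of $\mathcal F$ is constant on cells of total mass at least $1/k$.

**Main Theorem.** *Let $\mathcal F$ have finite VC dimension $d\ge1$. Smoothness is necessary for $\mathcal F$ if and only if $\Pi(\mathcal F)<\infty$. More precisely:*

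**(I)** *If $\Pi(\mathcal F)<\infty$, the following are equivalent for every family $\mathcal U$:*

- *sublinear mistakes against oblivious realizable adversaries;*
- *sublinear regret against adaptive adversaries;*
- *approximate private learnability on mixtures of $\mathcal U$;*
- *pure private learnability on mixtures of $\mathcal U$;*
- *$\mathcal F$-smoothness.*

*The bounds in these implications do not depend on $\mathcal U$.*

**(II)** *If $\Pi(\mathcal F)=\infty$, then for every tolerance $\rho$ there is a convex family that is not $\mathcal F$-smooth with tolerance $\rho$, yet has regret $O(d\sqrt{T\ln 2T})$ for all $T$ and pure private sample complexity $O(d^2\ln(2/\epsilon)/\epsilon^2)$ for all $\epsilon$. The constants are absolute.*

There is thus no intermediate case. Either the weakest of these guarantees forces smoothness, or even the strongest does not.

The main idea behind (II) is a minimax argument. It shows that partitions can fail for only one reason: some distribution has many nearly disjoint copies, and each hypothesis treats all but $d$ of the copies alike. Every class with infinite partition number therefore hides a version of the singletons, with distributions in place of points.

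The closest earlier work, besides [BSR26], is by Blanchard and Kpotufe [BK25]. They characterize online learnability of a pair $(\mathcal F,\mathcal U)$ through tree-like structures, and show that $\mathcal F$-smoothness suffices against oblivious adversaries. For linear and polynomial classifiers, they reduce learnability to one-dimensional projections and prove that oblivious and adaptive learnability coincide. Part (I) extends that coincidence to all classes of finite partition number and adds privacy. The equivalence with privacy cannot be taken for granted: it fails for partial concept classes [MSY26].

Partitions with few crossings come from range searching [Wil82, YY85, AHW87]. They are closely related to the brackets used in [HRS20, BKMS21]. Every VC class admits them if their size may depend on the distribution [AN12]. Uniform versions characterize *distal* structures in model theory [Sim13, CS18], which are informally those with no stable part. That theory suggested the form of our dichotomy, although the proof does not use it.

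## 2 Preliminaries

Throughout, $\mathcal F\subseteq\mathcal G$ are classes of measurable binary functions on $\mathcal X$, and $d\ge1$ bounds the VC dimension of $\mathcal G$. The Main Theorem is the case $\mathcal G=\mathcal F$. The family $\mathcal U$ is nonempty, $\mu_{\mathcal U}(B):=\sup_{\mu\in\mathcal U}\mu(B)$, and $C$ denotes absolute constants.

Let $\bar{\mathcal G}$ be the closure of $\mathcal G$ in $\{0,1\}^{\mathcal X}$. For measurability, we assume that each member of $\bar{\mathcal G}$ is the pointwise limit of a sequence from a fixed countable subclass of $\mathcal G$. This is automatic for countable $\mathcal X$. By [BFT78], it also holds on a standard Borel space whenever $\mathcal G$ has a countable dense subclass. We write $\mathcal G^{(K)}$ for the sets that are Boolean functions of $K$ members of $\bar{\mathcal G}$.

**Online learning.** In round $t\le T$, the adversary picks $\mu_t\in\mathcal U$ and the learner draws a classifier $f_t$. Then $x_t\sim\mu_t$ is revealed with a label $y_t$, which may depend on $x_t$ and on earlier rounds. Let $\mathrm{Reg}_T(\mathcal F,\mathcal U)$ be the minimax value, against adaptive adversaries, of
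$$\mathbb E\Big[\sum_t\mathbf 1[f_t(x_t)\ne y_t]-\inf_{f\in\mathcal F}\sum_t\mathbf 1[f(x_t)\ne y_t]\Big].$$
Let $\mathrm{Mis}_T(\mathcal F,\mathcal U)$ be the minimax expected number of mistakes when $\mu_1,\dots,\mu_T$ and a target in $\mathcal F$ are fixed in advance. Clearly $\mathrm{Mis}_T\le\mathrm{Reg}_T$.

**Definition 1 (Smoothness for a class).** A *tolerance* is a non-decreasing $\rho:[0,1]\to\mathbb R_+$ with $\rho(t)\to0$ as $t\to0$. The family $\mathcal U$ is *$\mathcal F$-smooth* with tolerance $\rho$ if some distribution $\mu_0$ satisfies $\mu_{\mathcal U}(f\ne f')\le\rho(\mu_0(f\ne f'))$ for all $f,f'\in\mathcal F$.

This is generalized smoothness restricted to disagreement regions, as in [BK25]. We use five standard facts.

- **(F1)** $\mathcal G$ has at most $(n+1)^d$ patterns on $n$ points. Any $n$ of its members cut $\mathcal X$ into at most $(n+1)^{d^*}$ cells, where $d^*:=2^{d+1}$.
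- **(F2)** Under any distribution, any subclass of $\mathcal G$ contains an $\epsilon$-cover of itself of size at most $(30/\epsilon)^d$ [Hau95].
- **(F3)** Boolean combinations of boundedly many sets from a VC class, or from its dual, form a VC class. For a VC class, every distribution has $\epsilon$-nets and $\epsilon$-approximations whose size depends only on $\epsilon$ and the dimension.
- **(F4)** Take $n$ independent points, not necessarily identically distributed. With probability at least $1-n^{-2}$, any two members of $\mathcal G$ with at most one expected disagreement disagree on at most $Cd\ln 2n$ of them. This is the usual symmetrization bound.
- **(F5)** Hedge has regret at most $\sqrt{T\ln H}$ against $H$ experts. At fixed privacy and confidence, the exponential mechanism agnostically learns $H$ classifiers with pure privacy from $O(\ln(2H)/\epsilon^2)$ examples [KLNRS11].

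## 3 Learnability and the Partition Number

Functions $g_1,\dots,g_k$ *generate* the partition of a set into the level sets of $(g_1,\dots,g_k)$. A function $f$ *crosses* a cell if it is not constant on it. We write $\partial f$ for the union of the cells that $f$ crosses. Refining a partition can only shrink $\partial f$.

**Definition 2 (Partition number).** $\Pi(\mathcal F\mid\mathcal G)$ is the least $k$ with the following property. For every finite $A\subseteq\mathcal X$ and every distribution $\nu$ on $A$, some $g_1,\dots,g_k\in\mathcal G$ generate a partition of $A$ in which
$$\nu(\partial f)\le1-1/k\qquad\text{for all }f\in\mathcal F .$$
It is infinite if no such $k$ exists. We set $\Pi(\mathcal F):=\Pi(\mathcal F\mid\mathcal F)$.

This weak property can be amplified.

**Lemma 1.** *Let $k=\Pi(\mathcal F\mid\mathcal G)<\infty$ and $\epsilon>0$. There is $K=K(k,\epsilon)$ such that, for every distribution $\nu$ on $\mathcal X$, some $K$ members of $\bar{\mathcal G}$ generate a partition of $\mathcal X$ with $\nu(\partial f)\le\epsilon$ for all $f\in\mathcal F$.*

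The obstruction to learning is a distributional form of thresholds.

**Definition 3 (Ladder).** An *$\eta$-ladder* of length $n$ for $(\mathcal G,\mathcal U)$ consists of $g_1,\dots,g_n\in\mathcal G$ and $\mu_1,\dots,\mu_n\in\mathcal U$ with $\mu_j(g_i\ne g_l)>\eta$ whenever $i<j<l$.

**Lemma 2.** *Suppose that $\mathrm{Mis}_T(\mathcal G,\mathcal U)\le r_T$ for all $T$, where $r_T=o(T)$. Then the length of an $\eta$-ladder is bounded in terms of $\eta$, $d$ and $(r_T)$.*

Both lemmas are proved in Appendix A. The main step of this section turns a failure of smoothness into a long ladder. Partitions let us split any large set of witnesses to non-smoothness into two large parts. We then extract a ladder from the resulting tree by the argument of Shelah and Hodges [Hod97].

**Lemma 3.** *Suppose that $\Pi(\mathcal F\mid\mathcal G)<\infty$ and that, for every $\eta>0$, the $\eta$-ladders of $(\mathcal G,\mathcal U)$ have length at most $\ell(\eta)<\infty$. Then $\mathcal U$ is $\mathcal F$-smooth, with a tolerance depending only on $\ell$ and $\Pi(\mathcal F\mid\mathcal G)$.*

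**Proof.** Fix $\epsilon\in(0,1)$. Consider distributions $\mu_1,\dots,\mu_n\in\mathcal U$ and sets $W_i=\{f_i\ne f_i'\}$, with $f_i,f_i'\in\mathcal F$, such that
$$\mu_i(W_i)>\epsilon,\qquad\mu_j(W_i)\le\epsilon/8\quad\text{for all }j<i.\tag{1}$$
We first bound $n$. Let $K$ be given by Lemma 1 at accuracy $\epsilon/16$, and put $R=2^{2^K+2}$.

*Splitting.* Take $I\subseteq[n]$ with $|I|\ge2$. Let $I_1$ consist of its $\lfloor|I|/2\rfloor$ smallest elements and let $I_2=I\setminus I_1$. Apply Lemma 1 to the average $\nu$ of $(\mu_j)_{j\in I_1}$.

For $i\in I_2$, the union of the cells that meet $W_i$ lies in $W_i\cup\partial f_i\cup\partial f_i'$. By (1), this union has $\nu$-mass at most $\epsilon/4$. There are at most $2^{2^K}$ unions of cells, so one set $B\in\mathcal G^{(K)}$ arises for at least $|I|/R$ indices $i\in I_2$. These indices satisfy $\mu_i(B)>\epsilon$. By Markov's inequality, at least half of the $j\in I_1$, and hence at least $|I|/R$ indices, satisfy $\mu_j(B)\le\epsilon/2$.

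If $n\ge R^L$, we can split recursively to obtain a complete binary tree of depth $L$. Its internal nodes carry sets $B\in\mathcal G^{(K)}$ and its leaves carry members of $\mathcal U$. Leaves in the left subtree of $B$ give it mass at most $\epsilon/2$. Leaves in the right subtree give it mass greater than $\epsilon$.

*Extracting a ladder.* Any two-coloring of the internal nodes of a tree of depth $L$ has a monochromatic complete subtree of depth $\lfloor L/2\rfloor$, with left and right descent preserved [Hod97]. Repeat the following for $i=1,2,\dots$:

1. Let $\lambda_i$ be any leaf distribution of the current tree. Color a node $B$ *high* if $\lambda_i(B)>3\epsilon/4$, and *low* otherwise.
2. Pass to a monochromatic subtree and call its root $B_i$.
3. Continue in the left subtree of $B_i$ if the color is high, and in the right subtree if it is low.

The number of steps tends to infinity with $L$. For all $l>i$, we have
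$$\begin{aligned}
\lambda_i(B_l)&>3\epsilon/4, & \lambda_l(B_i)&\le\epsilon/2 &&\text{if step $i$ is high},\\
\lambda_i(B_l)&\le3\epsilon/4, & \lambda_l(B_i)&>\epsilon &&\text{if step $i$ is low}.
\end{aligned}$$
Keep the steps of the more frequent color. Then $\lambda_j(B_i\triangle B_l)>\epsilon/4$ whenever $i<j<l$.

Pass to a subsequence on which every $B_i$ is the same Boolean function of its generators $g_{i,1},\dots,g_{i,K}$. Each triple $i<j<l$ then has a coordinate $a$ with
$$\lambda_j(g_{i,a}\ne g_{l,a})>\epsilon/(4K).$$
By Ramsey's theorem, one coordinate works for all triples of a further subsequence, whose length tends to infinity with $L$. This is a ladder in $\bar{\mathcal G}$. The inequalities are strict, so dominated convergence gives a ladder in $\mathcal G$. Hence $n\le n(\epsilon)$, where $n(\epsilon)\ge1$ depends only on $K$ and $\ell(\epsilon/(4K))$.

*The base measure.* Take a sequence satisfying (1) that cannot be extended. Let $\nu_\epsilon$ be the average of its distributions, or any distribution if the sequence is empty. By maximality, every $W=\{f\ne f'\}$ with $\mu_{\mathcal U}(W)>\epsilon$ has
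$$\nu_\epsilon(W)\ge\sigma(\epsilon):=\frac{\epsilon}{8n(\epsilon)} .$$
As in [BSR26], mix over scales by setting $\mu_0=\sum_{r\ge1}2^{-r}\nu_{2^{-r}}$. Then $\mu_0(W)<2^{-r}\sigma(2^{-r})$ implies $\mu_{\mathcal U}(W)\le2^{-r}$. This defines the required tolerance. ∎

**Theorem 4.** *Let $\Pi(\mathcal F)<\infty$. For every family $\mathcal U$, the following are equivalent:*

1. *$\mathrm{Mis}_T(\mathcal F,\mathcal U)=o(T)$.*
2. *$\mathcal U$ is $\mathcal F$-smooth.*
3. *For every $\epsilon>0$, some finite measurable partition of $\mathcal X$ has $\mu_{\mathcal U}(\partial f)\le\epsilon$ for all $f\in\mathcal F$.*
4. *$\mathrm{Reg}_T(\mathcal F,\mathcal U)=o(T)$.*

*The bounds in each item can be chosen to depend only on $d$, $\Pi(\mathcal F)$ and the bounds in any other item.*

**Proof.** Lemmas 2 and 3 give (1) ⇒ (2). Theorem 6 below gives (2) ⇒ (3) ⇒ (4). The implication (4) ⇒ (1) is immediate. ∎

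### 3.1 Examples

**Proposition 5.**

1. *The partition number is finite for halfspaces in $\mathbb R^n$, polynomial threshold functions of bounded degree, decision trees of bounded size with linear or axis-parallel splits, and fully connected ReLU networks of any fixed architecture.*
2. *For the class of descendant sets of a rooted tree, it is finite if and only if the degrees are bounded.*
3. *It is infinite for unit balls in $\mathbb R^n$.*
4. *If $\mathcal F$ consists of the lines in a disjoint union of finite projective planes of unbounded order, then $\Pi(\mathcal F\mid\mathcal G)=\infty$ for every $\mathcal G$.*

The proof is in Appendix A.

## 4 Histogram Algorithms

Lemma 1 gives one partition for each distribution. Under smoothness, a single partition serves the whole family.

**Theorem 6.** *Suppose that $\Pi(\mathcal F\mid\mathcal G)<\infty$ and that $\mathcal U$ is $\mathcal G$-smooth with tolerance $\rho$. For every $\epsilon>0$ there is a partition of $\mathcal X$ into $M$ measurable cells with $\mu_{\mathcal U}(\partial f)\le\epsilon$ for all $f\in\mathcal F$. Here $M$ is bounded in terms of $\epsilon$, $d$, $\rho$ and $\Pi(\mathcal F\mid\mathcal G)$.*

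*Any such partition implies*
$$\mathrm{Reg}_T(\mathcal F,\mathcal U)\le\epsilon T+2\sqrt{MT}.$$
*It also implies that every ERM rule for $\mathcal F$ makes at most $M+2\epsilon T$ expected mistakes on a fixed target, even against adaptive $\mu_t$.*

**Proof.** Let $K$ be given by Lemma 1 at accuracy $\epsilon/4$. Choose $t>0$ with $\rho(t)\le\epsilon/(4K)$, and take a finite $t$-cover of $\mathcal G$ under the base measure. Each member of $\mathcal G$ is within $\epsilon/(4K)$ of a cover element under $\mu_{\mathcal U}$. Since the cover is finite, dominated convergence extends this to $\bar{\mathcal G}$.

Let $\mathcal Q$ be the partition generated by the cover. Each $B\in\mathcal G^{(K)}$ is within $\epsilon/4$ of a union of cells of $\mathcal Q$, under $\mu_{\mathcal U}$. Choose boundedly many $\mu_1,\dots,\mu_J\in\mathcal U$ so that each $\mu\in\mathcal U$ is within $\epsilon/4$ of some $\mu_j$ on all such unions. For that $j$,
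$$|\mu(B)-\mu_j(B)|\le3\epsilon/4\qquad\text{for all }B\in\mathcal G^{(K)}.$$
Apply Lemma 1 to each $\mu_j$. In the $j$-th partition, $\partial f$ belongs to $\mathcal G^{(K)}$, so $\mu(\partial f)\le\epsilon$. The common refinement of the $J$ partitions therefore works for all of $\mathcal U$.

For the regret, run Hedge on the $2^M$ functions that are constant on cells. Each $f\in\mathcal F$ agrees with one of them outside $\partial f$. There are at most $2^M$ sets $\partial f$, and each has conditional probability at most $\epsilon$ in every round. The Azuma–Hoeffding maximal inequality gives
$$\mathbb E\max_f\sum_t\mathbf 1[x_t\in\partial f]\le\epsilon T+\sqrt{MT},$$
and (F5) gives the claim.

Finally, a consistent $f_t\in\mathcal F$ can disagree with the target $f^\star$ at $x_t$ only if $x_t\in\partial f_t\cup\partial f^\star$ or $x_t$ is the first point in its cell. ∎

Allowing $\mathcal G$ to be larger than $\mathcal F$ covers smooth activations as well. The structure $\mathbb R_{\exp}$ is o-minimal and defines every fixed architecture built from sigmoid or softmax units.

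**Corollary 7.** *Fix an o-minimal expansion of the real field and a family $\mathcal U$ on a countable set $\mathcal X\subseteq\mathbb R^n$. Every definable class has sublinear regret under $\mathcal U$ if and only if $\mathcal U$ is $\mathcal F$-smooth for every definable class $\mathcal F$.*

**Proof.** Definable classes have finite VC dimension. Let $\mathcal F=\{f_\theta\}$ be definable. For a set $\Delta$ of parameters, let $B_\Delta$ be the set of $x$ for which $\theta\mapsto f_\theta(x)$ is not constant on $\Delta$.

We use the cutting lemma for distal structures [CS18, CGS20]. It states that, for any finitely supported $\nu$, the parameter space is covered by boundedly many sets $\Delta$ from a fixed definable family, each with $\nu(B_\Delta)\le1/2$.

Let $\mathcal G$ consist of $\mathcal F$ and the sets $B_\Delta$ for $\Delta$ in this family. It is definable. For each $\Delta$ in the cover, partition by $B_\Delta$ and by one $f_\theta$ with $\theta\in\Delta$. Then $\partial f_{\theta'}\subseteq B_\Delta$ for all $\theta'\in\Delta$, so $\Pi(\mathcal F\mid\mathcal G)<\infty$. Now apply Lemmas 2 and 3 in one direction and Theorem 6 in the other. ∎

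## 5 Learnability without Smoothness

We turn to the converse. An infinite partition number gives, for each small partition, a function that crosses almost all of it. The next lemma converts this into one random transformation of the data. No fixed hypothesis notices the transformation, but it moves almost all the mass into a rare disagreement region.

**Lemma 8 (Hidden copies).** *Let $\Pi(\mathcal F\mid\mathcal G)=\infty$ and $\delta\in(0,1)$. There are a finite $A\subseteq\mathcal X$, a distribution $\nu$ on $A$, and a finitely supported random pair $(\tau,W)$, where $\tau:A\to A$ and $W=\{f\ne f'\}$ with $f,f'\in\mathcal F$, such that:*

1. *$\nu(\tau^{-1}W)\ge1-\delta$ always;*
2. *$\mathbb P[x\in W]\le\delta$ for every $x\in\mathcal X$;*
3. *$\mathbb E\,\nu(g\circ\tau\ne g)\le\delta$ for every $g\in\mathcal G$.*

**Proof.** Apply (F3) to the sets $\{g\in\mathcal G:g(a)\ne g(a')\}$. It gives $k_1=k_1(d,\delta)$ with the following property. For every finitely supported distribution $P$ on $\mathcal G$, some $k_1$ members of $\mathcal G$ separate every pair of points that $g\sim P$ separates with probability greater than $\delta/2$.

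Fix an integer $k\ge k_1+(60/\delta)^d$, so that $k\ge1/\delta$. Let $(A,\nu)$ violate Definition 2 for this $k$. Let $\mathcal F_A\subseteq\mathcal F$ be a finite subclass that realizes every pattern of $\mathcal F$ on $A$.

Consider the following zero-sum game. The minimizer chooses a pair $(\tau,W)$ that satisfies item 1, with $f,f'\in\mathcal F_A$. The maximizer chooses $(g,x)\in\mathcal G\times\mathcal X$. The payoff is
$$\nu(g\circ\tau\ne g)+\mathbf 1[x\in W].$$
After identifying strategies with equal payoffs, the game is finite.

Take a mixed strategy of the maximizer, with marginals $P$ and $\lambda$. Partition $A$ by the $k_1$ functions associated with $P$, together with a $\delta/2$-cover of $\mathcal F_A$ under $\lambda$. This uses at most $k$ functions. By the choice of $(A,\nu)$, some $f\in\mathcal F_A$ has $\nu(\partial f)>1-\delta$.

Let $f'$ be the cover element closest to $f$, and let $W=\{f\ne f'\}$. Then $\lambda(W)\le\delta/2$. Since $f'$ is constant on cells, each cell crossed by $f$ contains a point of $W$. Let $\tau$ send the whole cell to that point, and let it fix the points of all other cells. This pair satisfies item 1.

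The points $a$ and $\tau(a)$ always share a cell, so $g\sim P$ separates them with probability at most $\delta/2$. The expected payoff is therefore at most $\delta$.

By the minimax theorem, one mixed strategy of the minimizer has payoff at most $\delta$ against every $(g,x)$. Both terms of the payoff are nonnegative, so items 2 and 3 follow. ∎

**Theorem 9.** *Let $\Pi(\mathcal F\mid\mathcal G)=\infty$. For every $N\ge2$ there is a convex family $\mathcal U_N$ such that:*

1. *for every distribution $\mu_0$, some $f,f'\in\mathcal F$ satisfy $\mu_0(f\ne f')\le d^*/N$ and $\mu_{\mathcal U_N}(f\ne f')\ge1-1/N$;*
2. *$\mathrm{Reg}_T(\mathcal G,\mathcal U_N)\le Cd\sqrt{T\ln2T}$ for every $T\ge1$.*

The family consists of the mixtures of the images of $\nu$ under $N$ independent draws of $\tau$. A double-sampling argument shows that every hypothesis, even one chosen after the draws, notices at most $d$ of the transformations. The learner therefore only has to learn under $\nu$ and to guess a few exceptional copies. It names each of them by the round in which it first appears, which costs $\ln T$ rather than $\ln N$. The proof is in Appendix B.

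Together with Proposition 5(4), the theorem shows that no VC class $\mathcal G$, however large, has regret bounds that control smoothness for the lines of finite planes.

A sequence of families is unavoidable in Theorem 9. Split $\mathbb N$ into consecutive finite blocks of growing size, and let $\mathcal F$ consist of the singletons and the unions of initial blocks. Restricting to one block shows that $\Pi(\mathcal F)=\infty$. However, a learnable family has bounded ladders, so it is uniformly tight, and hence smooth with some tolerance. What fails is any bound on that tolerance in terms of the regret.

## 6 Differential Privacy

An algorithm is $(\alpha,\beta)$-private if replacing one example changes the probability of any output event from $p$ to at most $e^\alpha p+\beta$. We ask for excess error at most $\epsilon$, with probability at least $1-10^{-4}$, on every distribution whose marginal is a finite mixture of members of $\mathcal U$.

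Let $m_{\rm pure}(\epsilon)$ be the least sample size $m$ at which this is possible with $(10^{-3},0)$-privacy. Define $m_{\rm app}(\epsilon)$ likewise with $(10^{-3},10^{-3}m^{-2})$-privacy. Learnability means that the relevant quantity is finite for every $\epsilon>0$.

Mixtures must be allowed, since every class is privately learnable under point masses. The private lower bound of [BSR26] is also proved for convex families.

**Theorem 10.**

1. *If $\Pi(\mathcal F)<\infty$, then approximate private learnability, pure private learnability and $\mathcal F$-smoothness are equivalent for every $\mathcal U$, with bounds independent of $\mathcal U$.*
2. *If $\Pi(\mathcal F)=\infty$, then the families $\mathcal U_N$ of Theorem 9, with $\mathcal G=\mathcal F$, satisfy $m_{\rm pure}(\epsilon)\le Cd^2\ln(2/\epsilon)/\epsilon^2$ for all $\epsilon\in(0,1]$.*

The proof is in Appendix C.

**Proof of the Main Theorem.** Part (I) is Theorem 4 together with Theorem 10(1). For part (II), choose $N\ge2$ with $\rho(d^*/N)<1/2$, and apply Theorems 9 and 10(2). ∎

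## 7 Discussion

The VC dimension decides whether a class is learnable from independent data, and the Littlestone dimension decides whether it is learnable with no assumption. The partition number decides whether smoothness is the assumption needed between these extremes. It is finite for the standard linear and piecewise linear models. For those models, every constraint family that permits online learning is smooth for the class, and ERM already succeeds on realizable data.

Our bounds in the finite case pass through Ramsey's theorem and are very large. We have not determined the best general dependence of the tolerance on the regret.

## A Proofs from Section 3

**Proof of Lemma 1.** First let $\nu$ be a distribution on a finite set $A$. Apply Definition 2, and then apply it recursively inside each cell of positive mass, using the conditional distribution. After $j$ rounds, every $f\in\mathcal F$ crosses mass at most $(1-1/k)^j$. At most $k2^{kj}$ functions have been used, and the partition they generate refines the recursive one. Choose $j$ with $(1-1/k)^j\le\epsilon/2$, and put $K=k2^{kj}$.

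For a general $\nu$, use (F3) to find a finitely supported $\nu'$ that is within $\epsilon/2$ of $\nu$ on $\mathcal G^{(K)}$. For a finite $A\supseteq\operatorname{supp}\nu'$, let $S_A\subseteq\bar{\mathcal G}^K$ be the set of tuples whose partition of $A$ has $\nu'(\partial f)\le\epsilon/2$ for all $f\in\mathcal F$. These sets are closed and nonempty, and they decrease as $A$ grows. By compactness, one tuple lies in all of them.

Consider the partition of $\mathcal X$ generated by this tuple. The crossings of any $f$ are witnessed by finitely many points, so $\nu'(\partial f)\le\epsilon/2$. Since $\partial f\in\mathcal G^{(K)}$, we get $\nu(\partial f)\le\epsilon$. ∎

The next lemma produces the interaction trees of [BK25], with different constants. Put $\kappa=10^{-5}$.

**Lemma 11.** *Let $Q=(30/(\kappa\eta))^d$. An $\eta$-ladder of length at least $(4Q)^D$ yields $\mu_v\in\mathcal U$ and $g_{v,0},g_{v,1}\in\mathcal G$ for each $v\in\{0,1\}^{<D}$, and $g_b\in\mathcal G$ for each $b\in\{0,1\}^D$, such that*
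$$\mu_v(g_{v,0}\ne g_{v,1})\ge\eta/2,\qquad\mu_v\big(g_b\ne g_{v,b_{|v|+1}}\big)\le\kappa\eta\quad\text{whenever $v$ is a prefix of $b$}.\tag{2}$$

**Proof.** In a ladder of length $n\ge4$, a middle index $j$ has at least $n/4$ indices on each side. Take a $\kappa\eta$-cover under $\mu_j$. On each side, at least $n/(4Q)$ ladder functions are within $\kappa\eta$ of a common cover element. The two cover elements are at distance at least $\eta-2\kappa\eta\ge\eta/2$.

Label the root with $\mu_j$ and these two elements, and recurse on the two sub-ladders. At depth $D$, choose any remaining function. ∎

**Proof of Lemma 2.** Suppose that (2) holds with depth $D$. Let $m=\lceil6/\eta\rceil$ and $T=mD$. The adversary draws $b$ uniformly and uses the target $g_b$. It plays $\mu_v$ for $m$ rounds at each node $v$ on the path to $b$.

From the labeled block at $v$, guess the next bit of $b$ using the first point at which $g_{v,0}$ and $g_{v,1}$ differ. By (2), the guess fails with probability at most $e^{-3}+2\kappa<0.1$.

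Draw the learner's random seed and one unlabeled block for every node in advance, independently of $b$. Given these, $b$ is determined by the learner's $T$ mistake indicators and the $D$ indicators of a wrong guess. Indeed, simulating the learner recovers the labels of the current block, and the corrected guess identifies the next node.

Let $p$ be the learner's average mistake probability and $H_2$ the binary entropy. Subadditivity and concavity of entropy give
$$D\le T\,H_2(p)+D\,H_2(0.1).$$
Thus $H_2(p)\ge1/(2m)$, so $p\ge p_0(\eta)>0$. Hence $\mathrm{Mis}_{mD}\ge p_0(\eta)\,mD$. For large $D$ this contradicts $r_T=o(T)$, and Lemma 11 then bounds the length of a ladder. ∎

**Proof of Proposition 5.** (1) For halfspaces we use the triangulation argument of [Cla88, BKMS21]. Given $\nu$, (F3) provides an affinely spanning set $Z$, of size depending only on $n$, that meets every set $\{u>0>u'\}$ of mass at least $1/(2(n+1)^2)$. Here $u$ and $u'$ range over affine functions.

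For an affine $w$, consider the cone of affine functions that are nonnegative on $Z\cap\{w>0\}$ and nonpositive on the rest of $Z$. It is pointed and polyhedral, and it contains $w$. So $w$ is a positive combination of at most $n+1$ of its extreme rays $u_a$. Over all $w$, only boundedly many rays occur. Partition by the halfspaces $\{\pm u>0\}$ for all these rays.

The halfspace $\{w>0\}$ can cross a cell only if $u_a>0>u_b$ on that cell for some $a,b$. Each set $\{u_a>0>u_b\}$ misses $Z$, so the crossed mass is at most $1/2$.

Finiteness is preserved by composition with a feature map, and by finite unions of classes (take a common refinement). This covers polynomial thresholds and axis-parallel splits.

Next suppose that $\mathcal H\subseteq\mathcal F$, that $\Pi(\mathcal H)<\infty$, and that each member of $\mathcal F$ is a Boolean function of $s$ members of $\mathcal H$. The first paragraph of the proof of Lemma 1, at accuracy $1/(2s)$, gives $\Pi(\mathcal F)<\infty$. This covers decision trees and ReLU networks.

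(3) Let $\nu$ be uniform on a set $A$ of widely separated points. The class restricts to the singletons and the empty set. Any $k$ members leave a cell of mass at least $1-k/|A|$, which some singleton crosses. Let $|A|\to\infty$.

(2) If degrees are unbounded, the argument for (3) applies to the children of a node. Otherwise, take the deepest node whose descendant set has mass greater than $1/2$. Partition by this set and the descendant sets of its children. Any descendant set crosses at most one cell, and that cell has mass at most $1/2$.

(4) This obstruction is from [AHW87]. Let $\nu$ be uniform on a plane of order $q$. By Chebyshev's inequality, a random line misses a set of mass $s$ with probability at most $1/(s(q+1))$. Given at most $2^k$ cells and $q$ large, some line therefore meets every cell of mass at least $2^{-k}/(2k)$ and contains none of them. It crosses mass at least $1-1/(2k)$. ∎

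## B Proofs from Section 5

**Lemma 12.** *Let $Z_1,\dots,Z_N$ be i.i.d. on a finite space. Consider a family of events, each of probability at most $p$, with at most $(cM+1)^r$ traces on any $M$ outcomes. As $p\to0$, the probability that some event contains more than $r$ of the $Z_i$ tends to zero, at a rate depending only on $N$, $c$ and $r$.*

**Proof.** Let $q$ be the probability that some event contains $Z_1,\dots,Z_{r+1}$. Append $M=\lfloor1/(2p)\rfloor$ fresh draws to these. With probability at least $q/2$, some event contains exactly the first $r+1$ draws. By exchangeability and the bound on traces,
$$\frac q2\binom{M+r+1}{r+1}\le\big(c(M+r+1)+1\big)^r.$$
Hence $q\to0$. A union bound over the $\binom N{r+1}$ index sets finishes the proof. ∎

**Proof of Theorem 9.** *The family.* Apply Lemma 8 with a small $\delta$. For each $i\in[N]$, independently draw a *row* consisting of a pair $(\tau_i,W_i)$ and independent points $a_{i,1},\dots,a_{i,N^2}\sim\nu$. Let $\mu_i$ be the image of $\nu$ under $\tau_i$.

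Call row $i$ *exceptional* for $g\in\mathcal G$ if $g(\tau_i(a_{i,s}))\ne g(a_{i,s})$ for some $s$. For a fixed $g$, this has probability at most $N^2\delta$. By (F1), these events have at most $(2N^2M+1)^d$ traces on $M$ rows. Similarly, the events $\{x\in W_i\}$ have probability at most $\delta$ and at most $(2M+1)^{d^*}$ traces. Finally, $\mu_i(W_i)\ge1-\delta$, and $\mathbb E\,\mu_i(W_j)\le\delta$ for $j\ne i$.

By Lemma 12 and Markov's inequality, for small enough $\delta$ we can fix the pairs $(\tau_i,W_i)$ so that:

- **(P1)** every $x\in\mathcal X$ lies in at most $d^*$ of the sets $W_i$;
- **(P2)** $\mu_i\big(W_i\setminus\bigcup_{j\ne i}W_j\big)\ge1-N^{-2}$ for every $i$;
- **(P3)** with probability at least $1-1/N$ over the points $a_{i,s}$, every $g\in\mathcal G$ has at most $d$ exceptional rows.

Let $\mathcal U_N=\operatorname{conv}\{\mu_1,\dots,\mu_N\}$. By (P1), any $\mu_0$ gives some $W_i$ mass at most $d^*/N$. With (P2), this proves item 1.

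Let $\iota(x)$ be the least $i$ with $x\in W_i$, or $1$ if there is none. By (P2), $\mu_i(\iota\ne i)\le N^{-2}$.

*Simulating the adversary.* In round $t$, draw $i_t$ from the adversary's mixture weights. Let $a_t$ be the next unused point of row $i_t$, extending the rows if needed, and put $x_t=\tau_{i_t}(a_t)$. This produces the correct law, and $a_1,\dots,a_T$ are i.i.d. from $\nu$.

*Horizons $T>N$.* Run Hedge on a $1/(NT)$-cover of $\mathcal G$ under $\frac1N\sum_i\mu_i$. Apply (F4) to the $NT$ points $\tau_i(a_{i,s})$ with $s\le T$, which include every $x_t$. Except with probability $(NT)^{-2}$, each $g$ disagrees with its cover element in $O(d\ln2T)$ rounds. The regret is $O(\sqrt{dT\ln2T}+d\ln2T)$.

*Horizons $T\le N$.* Put $Q=(30T)^d$. Let $\mathcal C_0$ be a $1/T$-cover of $\mathcal G$ under $\nu$, and let $\{g_{i,1},\dots,g_{i,Q}\}$ be one under $\mu_i$.

We index experts by rounds, as in [BPS09]. An expert consists of a function $g_0\in\mathcal C_0$ and a list of at most $2d$ pairs $(s,q)\in[T]\times[Q]$. In round $t$, on input $x$, it looks for the first listed pair with $s<t$ and $\iota(x_s)=\iota(x)$. It predicts $g_{\iota(x),q}(x)$ if there is such a pair, and $g_0(x)$ otherwise. There are at most $Q(TQ+1)^{2d}$ experts, so Hedge has regret $O(d\sqrt{T\ln2T})$ against them.

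Outside an event of probability $O(1/T)$, all of the following hold:

1. the event in (P3);
2. $\iota(x_t)=i_t$ for every $t$;
3. the conclusion of (F4) for $a_1,\dots,a_T$;
4. the conclusion of (F4) for $(\tau_i(a_{i,s}))_{s\le T}$, for every visited row $i$.

For the last item, note that whether row $i$ is ever visited is independent of its own points. At most $T$ rows are visited, so the failure probability is at most $T\cdot T^{-2}$.

Assume these events and take any $g\in\mathcal G$. Let $g_0$ be its closest element of $\mathcal C_0$. At most $2d$ visited rows are exceptional for $g$ or $g_0$. For each of them, list the round of its first visit and the index of the cover element closest to $g$ under $\mu_i$.

On each listed row, this expert differs from $g$ in at most $1+Cd\ln2T$ rounds. On all other rows it predicts $g_0(x_t)=g_0(a_t)$, while $g(x_t)=g(a_t)$. These rows contribute at most $Cd\ln2T$ differences in total. The regret is therefore $O(d\sqrt{T\ln2T}+d^2\ln2T)$.

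If $d^2\ln2T\le T$, the bounds for both ranges of $T$ are $O(d\sqrt{T\ln2T})$. Otherwise item 2 follows from $\mathrm{Reg}_T\le T$. ∎

## C Proofs from Section 6

We use the following result.

**Theorem 13 ([FHMST24]).** *Let a partial concept class have Littlestone dimension at least $D$. Suppose that a $(10^{-3},10^{-3}m^{-2})$-private algorithm uses $m$ examples and, on every realizable distribution, has error at most $10^{-4}$ with probability at least $1-10^{-4}$. Then $m=\Omega(\log^*D)$.*

**Proof of Theorem 10(1).** If $\mathcal U$ is $\mathcal F$-smooth, take the partition of Theorem 6. It also works for mixtures. The exponential mechanism on the $2^M$ functions that are constant on cells gives $m_{\rm pure}(2\epsilon)=O(M/\epsilon^2)$. Clearly $m_{\rm app}\le m_{\rm pure}$.

By Lemmas 3 and 11, it remains to bound the depth $D$ in (2) in terms of $m_{\rm app}(\kappa\eta)$. Define partial concepts on the nodes of the tree by $c_b(v)=b_{|v|+1}$ when $v$ is a prefix of $b$, leaving $c_b$ undefined elsewhere. This class has Littlestone dimension at least $D$.

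Given examples $(v,y)$, independently replace each one by $(x,g_{v,y}(x))$ with $x\sim\mu_v$. Run the private learner for $\mathcal F$ at accuracy $\kappa\eta$ to obtain $h$. Output
$$\hat c(v)\in\arg\min_{y\in\{0,1\}}\mu_v(h\ne g_{v,y}).$$
This preserves privacy.

Suppose that the input distribution is realized by $c_b$. The simulated marginal is a mixture of members of $\mathcal U$, and $g_b$ has error at most $\kappa\eta$. So $h$ has error at most $2\kappa\eta$ with probability at least $1-10^{-4}$. If $\hat c(v)\ne c_b(v)$, then (2) gives $\mu_v(h\ne g_{v,c_b(v)})\ge\eta/4$. Hence $\hat c$ has error at most $8\kappa<10^{-4}$, and Theorem 13 gives $m_{\rm app}(\kappa\eta)=\Omega(\log^*D)$. ∎

**Proof of Theorem 10(2).** If $\epsilon<1/N$, apply (F5) to an $\epsilon/N$-cover under $\frac1N\sum_i\mu_i$. It has size at most $(30/\epsilon^2)^d$ and is an $\epsilon$-cover under every member of $\mathcal U_N$. So assume $\epsilon\ge1/N$.

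Call $i$ *special* for $g$ if $\nu(g\circ\tau_i\ne g)>1/N$. Every $g$ has at most $d$ special indices. Otherwise $d+1$ rows would all be exceptional for $g$ with probability at least $1-Ne^{-N}>1/N$, contradicting (P3).

We build a probabilistic representation in the sense of [BNS13]. Take $\epsilon$-covers of size at most $Q=(30/\epsilon)^d$ under $\nu,\mu_1,\dots,\mu_N$. Draw $g_0,g_1,\dots,g_N$ independently and uniformly from these covers, and mark each $i\in[N]$ independently with probability $\epsilon$. Let $h(x)=g_{\iota(x)}(x)$ if $\iota(x)$ is marked, and $h(x)=g_0(x)$ otherwise.

Fix $g\in\mathcal F$ and $\mu=\sum_ip_i\mu_i$. With probability at least $\frac1{2Q}(\epsilon/Q)^{2d}$, all of the following hold:

- $g_0$ is within $\epsilon$ of $g$ under $\nu$;
- each of the at most $2d$ indices $i$ that are special for $g$ or $g_0$ is marked, and $g_i$ is within $\epsilon$ of $g$ under $\mu_i$;
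- the other marked indices have total weight at most $2\epsilon$.

The factor $1/2$ comes from Markov's inequality for the last condition. On this event, each unmarked index has $\mu_i(g\ne g_0)\le\epsilon+2/N$. Therefore
$$\mu(h\ne g)\le N^{-2}+2\epsilon+\epsilon+2/N\le6\epsilon .$$

A list of $\exp(Cd^2\ln(2/\epsilon))$ independent draws of $h$ thus contains a $6\epsilon$-approximation of $g$ with probability at least $1-10^{-5}$. The list does not depend on the data. Take $g$ within $\epsilon$ of optimal, apply (F5) to the list, and rescale $\epsilon$. ∎
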